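# CALIBRATING EXPECTILES TO PERCENTILES: THE MINIMAX RATE FOR THE ERROR LAW IN NONPARAMETRIC LOCATION–SCALE REGRESSION

Claude

*Autonomous unpublished manuscript*

## Abstract

In the model $Y=\mu(X)+\sigma(X)\epsilon$, each conditional percentile is a conditional expectile, at a level that depends only on the law of $\epsilon$. We determine how accurately this level, and the distribution function of $\epsilon$, can be estimated from $n$ independent observations. Let $\mu$, $\sigma$ and the design density have known Hölder smoothness $\beta$ on $[0,1]^d$, the last two being bounded away from zero. Let the error density have smoothness $r>1/2$, have exponential tails, and be positive near the percentile. For classes of sufficiently large radius, the minimax rate is, up to logarithmic factors,
$$n^{-1/2}+n^{-4\beta/(4\beta+d)}+n^{-(r+1)\beta/(2\beta+d)} .$$
Root-$n$ estimation is possible above the threshold $\beta=d\max\{1/4,\,1/(2r)\}$ and impossible below it. Above the threshold the design density need not be smooth, and the level is estimated, to first order, as if the errors were observed.

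Abbreviated title: Calibrating Expectiles to Percentiles.

Some key words: Error distribution; Expectile; Location–scale model; Minimax rate; Percentile; Residual empirical process.

## 1 Introduction

Asymmetric least squares estimates conditional expectiles (Newey and Powell 1987), whereas a prediction interval calls for conditional percentiles. Yao and Tong (1996), building on Efron (1991), joined the two in the nonparametric model $Y=\mu(X)+\sigma(X)\epsilon$. They showed that the $\alpha$-percentile curve is an expectile curve, at a level $\omega$ that does not depend on the covariate. They chose $\omega$ so that a proportion $\alpha$ of the sample falls under the fitted curve, and proved consistency.

The level is one number, to which the whole sample contributes. One may therefore hope to learn it at the parametric rate, although the curves themselves converge more slowly. But it is a functional of the law of the errors, and the errors are not observed. This paper asks how much of their law can be recovered when $\mu$ and $\sigma$ are unknown and possibly rough.

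The existing theory works with the residuals from a fitted curve as they stand. Akritas and Van Keilegom (2001) obtained a root-$n$ expansion of their empirical distribution function for one covariate. Müller, Schick and Wefelmeyer (2009) treated $d$ covariates with constant $\sigma$ and smoothness $\beta>3d/2$, and Neumeyer and Van Keilegom (2010) treated the heteroscedastic case. Efromovich (2005) studied the error density. These works give sufficient smoothness conditions. Minimax rates under low smoothness are known for the error variance (Wang et al. 2008, Robins et al. 2008, Shen et al. 2020), where the threshold $d/4$ appears. Zhao and Yang (2023) give minimax rates for the regression function in location–scale models. We know of no corresponding result for the error distribution function or for $\omega$.

We show that, for error densities of smoothness $r>1/2$ and under the conditions of Section 3, both have minimax rate $n^{-\gamma}$ up to logarithmic factors, where
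$$\gamma=\min\Big\{\frac12,\ \frac{4\beta}{4\beta+d},\ \frac{(r+1)\beta}{2\beta+d}\Big\}. \tag{1.1}$$
The second exponent is familiar from variance estimation. The third comes from a different obstruction. Features of the error density that are narrower than the uncertainty in $\mu$ cannot be placed relative to the rest of the density, however many regions of the design are pooled. Proving this is the main technical step. Its consequence is that, for $1/2<r\le2$, the threshold for root-$n$ estimation is $d/(2r)$: smoothness of the errors and smoothness of the curves can be traded against each other.

The estimator is a signed average of the proportions of the sample under four neighbouring curves. Its weights cancel the first three moments of the error in a pilot fit. Corrections in this spirit go back to Chesher (1991); see also Jochmans and Weidner (2024). The moments are estimated by the methods for quadratic and cubic functionals of Bickel and Ritov (1988), Kerkyacharian and Picard (1996) and Robins et al. (2008), or by leave-out quadratic forms as in Kline, Saggio and Sølvsten (2020). The lower bound for the third exponent uses a device related to disagreement percolation (van den Berg and Maes 1994).

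Section 2 constructs the estimators. The theorems are in Section 3 and their proofs in Section 4.

## 2 Calibration and Its Correction

We observe
$$Y_i=\mu(X_i)+\sigma(X_i)\epsilon_i,\qquad i=1,\dots,n, \tag{2.1}$$
where $X_i\in[0,1]^d$ has density $f$. The errors have mean 0, variance 1, distribution function $F$ and density $p$. Throughout,
$$s=\beta/d,\qquad \ell=\log n,\qquad \eta=\ell^2n^{-s/(2s+1)},\qquad \rho=n^{-4s/(4s+1)} .$$
Conditions (A1)–(A5), referred to below, are listed in Section 3.

### 2.1 The calibration level

Fix $\alpha\in(0,1)$ and let $q$ be the $\alpha$-percentile of $F$. Put
$$S_-=\int_{-\infty}^qF=E(q-\epsilon)_+,\qquad S_+=\int_q^\infty(1-F)=E(\epsilon-q)_+ .$$
By Proposition 1 of Yao and Tong (1996), the percentile curve $\mu+q\sigma$ is the conditional expectile of level
$$\omega(F)=\frac{S_-}{S_-+S_+}. \tag{2.2}$$
This number is unchanged by increasing affine transformations of $\epsilon$.

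For a function $g$ on $\mathbf R$, write $\|g\|=\sup|g|+\int|g|$. We apply (2.2) to any function $G$ with $\|G-F\|<\infty$, monotone or not, using $q(G)=\inf\{t:G(t)\ge\alpha\}$. Given an estimator $\hat F$, we set $\hat\omega=\omega(\hat F)$.

### 2.2 A corrected proportion

Reserve the first $\lceil n/\ell^2\rceil$ observations for a pilot fit. Partition $[0,1]^d$ into congruent cubes with side of order $n^{-1/(2\beta+d)}$. On each cube, regress $Y$ and $Y^2$ on the polynomials of degree less than $\beta$. Let $(\hat\mu,\hat\sigma)$ be a pair satisfying (A2) for which $(\hat\mu,\hat\mu^2+\hat\sigma^2)$ is nearest to the two fits in the uniform norm. When (A5) is assumed, let $\hat f$ be a function obeying the bounds in (A1) and (A5) that is nearest to the piecewise polynomial projection estimator of $f$.

For the remaining observations, define
$$Z_i=\frac{Y_i-\hat\mu(X_i)}{\hat\sigma(X_i)},\qquad A=\frac{\hat\mu-\mu}{\sigma},\qquad B=\frac{\hat\sigma}{\sigma}-1 .$$
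Then $Z_i\le t$ exactly when $\epsilon_i\le t+A(X_i)+tB(X_i)$. For a probability measure $Q$ on the cube, put
$$G(t)=\int F(t+A+tB)\,dQ,\qquad M_{jk}=\int A^jB^k\,dQ\quad(1\le j+k\le3). \tag{2.3}$$
Thus $G(t)$ is the probability that an observation with covariate law $Q$ lies under the curve $\hat\mu+t\hat\sigma$. It differs from $F(t)$ by terms involving the $M_{jk}$, which we now remove.

Suppose that estimators $\hat G$ and $\hat M_{jk}$ are available. Truncate each $\hat M_{jk}$ to $[-\eta^{j+k},\eta^{j+k}]$. With a large absolute constant $c_0$, let
$$\Lambda=c_0\eta(1+|t|),\qquad t_l=t+l\Lambda\quad(l=0,1,2,3).$$
The quantities
$$m_{jl}=\int(l\Lambda+A+t_lB)^j\,dQ,\qquad 0\le j\le3,$$
are known affine functions of the moments in (2.3). Let $\hat m_{jl}$ be the same functions of the estimated moments. Define weights $c_l=c_l(t)$ and the estimator by
$$\sum_{l=0}^3c_l\hat m_{jl}=I_{\{j=0\}}\quad(0\le j\le 3),\qquad \hat F(t)=\sum_{l=0}^3c_l\hat G(t_l). \tag{2.4}$$
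The construction does not use $r$.

### 2.3 Estimating the moments

Let $T_i=(T_{i1},T_{i2})=(Z_i,\,Z_i^2-1)$. Given the pilot, let $\delta(x)=E(T_i\mid X_i=x)$. A direct calculation gives
$$1+B=(1+\delta_2-\delta_1^2)^{-1/2},\qquad A=-\delta_1(1+B). \tag{2.5}$$
Hence $A^jB^k$ is a known smooth function of $\delta$ that vanishes at $\delta=0$.

**Method I (smooth design).** Let $Q$ be the law of $X$, and let $\hat G$ be the empirical distribution function of the $Z_i$. Put $\Delta=(\Delta_0,\Delta_1,\Delta_2)=(f-\hat f,\,f\delta_1,\,f\delta_2)$. Since $A^jB^kf/\hat f$ is a smooth function of $\Delta/\hat f$, Taylor's formula gives
$$A^jB^kf=\sum_{1\le|\iota|\le3}\kappa_\iota\,\hat f^{\,1-|\iota|}\Delta^\iota+O(|\Delta|^4). \tag{2.6}$$
Here $\iota$ is a multi-index, the constants $\kappa_\iota$ are known, and the linear part does not involve $\Delta_0$. We estimate the integral of the sum term by term.

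Let $\Pi$ be the orthogonal projection in $L^2[0,1]^d$ onto functions that are polynomials of degree less than $\beta$ on each of $N$ congruent cubes. Let $K$ be its kernel. Split the non-pilot sample into three parts of nearly equal size. For $m=1,2,3$, let $\hat\Delta^{(m)}(x)$ be the average of $K(x,X_i)(1,T_i)$ over part $m$, minus $(\Pi\hat f(x),0,0)$. Then:

- $\int\Delta_1$ and $\int\Delta_2$ are estimated by the sample mean of the $T_i$;
- $\int\hat f^{-1}\Delta_a\Delta_b$ is estimated by $\int\hat f^{-1}\hat\Delta^{(1)}_a\hat\Delta^{(2)}_b$, with $N\asymp n^2\rho^2$;
- $\int\hat f^{-2}\Delta_a\Delta_b\Delta_c$ is estimated by $\int\hat f^{-2}\hat\Delta^{(1)}_a\hat\Delta^{(2)}_b\hat\Delta^{(3)}_c$, with $N\asymp n^{3/2}\rho$.

**Method II (rough design).** Since $F$ is the same for every $x$, we are free to choose $Q$. On the non-pilot sample, let $H$ be the hat matrix for regression on the same piecewise polynomials, now with $N\asymp n/\ell^2$. Put $w_i=1-H_{ii}$ and $W=\sum w_i$. Let $Q$ give mass $w_i/W$ to $X_i$, and let $\hat G(t)=W^{-1}\sum w_iI_{\{Z_i\le t\}}$. Expand $A^jB^k$ to second order in $\delta$. Estimate $\int\delta_a\,dQ$ and $\int\delta_a\delta_b\,dQ$ by
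$$W^{-1}\sum_iw_iT_{ia}\qquad\text{and}\qquad W^{-1}\sum_{i\ne i'}H_{ii'}T_{ia}T_{i'b}. \tag{2.7}$$

## 3 Asymptotic Properties

For $a>0$, let $\underline a$ be the largest integer less than $a$. The Hölder norm $\|g\|_{(a)}$ is the largest of the uniform norms of the derivatives of order at most $\underline a$ and the $(a-\underline a)$-Hölder constants of those of order $\underline a$. The following conditions involve a constant $L$.

(A1) The pairs $(X_i,\epsilon_i)$ are i.i.d., $X_i$ is independent of $\epsilon_i$, and $1/L\le f\le L$.

(A2) $\|\mu\|_{(\beta)}\le L$, $\|\sigma\|_{(\beta)}\le L$ and $\sigma\ge1/L$.

(A3) $E\epsilon=0$, $E\epsilon^2=1$ and $\|p\cdot\cosh\|_{(r)}\le L$.

(A4) $p\ge1/L$ on $[q-1/L,\,q+1/L]$.

(A5) $\|f\|_{(\beta)}\le L$.

Condition (A3) expresses smoothness of order $r$ with exponential tails. Let $\mathcal M$ be the set of distributions satisfying (A1)–(A5). We fix $\beta>0$, $r>1/2$ and $d\ge1$. The letters $c$ and $C$ denote positive constants depending only on $\alpha,\beta,r,d$ and $L$.

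**Theorem 1.** *The estimator of Method I satisfies, uniformly over $\mathcal M$,*
$$\|\hat F-F\|+|\hat\omega-\omega(F)|=O_P\big(n^{-1/2}+\rho+\eta^{r+1}\big).$$
*In particular, the error is $O_P(\ell^8n^{-\gamma})$, with $\gamma$ as in (1.1).*

**Theorem 2.** *There are constants $L_0$ and $C$ such that, for $L\ge L_0$,*
$$\liminf_{n\to\infty}\ \inf_{\tilde\omega}\ \sup_{\mathcal M}\ P\big\{|\tilde\omega-\omega(F)|\ge\ell^{-C}n^{-\gamma}\big\}\ge\frac12 ,$$
*where the infimum is over all estimators. The same holds for the estimation of $F$ under the loss $\sup_t|\tilde F(t)-F(t)|$. Both statements remain true when $X$ is uniform and $\sigma$ is constant.*

**Theorem 3.** *Assume (A1)–(A4) only, and let $\beta>d\max\{1/4,\,1/(2r)\}$. Then the estimator of Method II satisfies*
$$\hat F(t)-F(t)=\frac1n\sum_{i=1}^n\Big[I_{\{\epsilon_i\le t\}}-F(t)+p(t)\Big\{\epsilon_i+\frac t2(\epsilon_i^2-1)\Big\}\Big]+R_n(t), \tag{3.1}$$
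*where $\|R_n\|=o_P(n^{-1/2})$. If $F_n$ is the empirical distribution function of the unobserved errors, then $\hat\omega=\omega(F_n)+o_P(n^{-1/2})$. Moreover, $\sqrt n\{\hat\omega-\omega(F)\}\xrightarrow{d}N(0,E\psi^2(\epsilon))$, where, with $\omega=\omega(F)$,*
$$\psi(y)=\frac{(1-\omega)(q-y)_+-\omega(y-q)_++\{(1-\omega)\alpha+\omega(1-\alpha)\}(\alpha-I_{\{y\le q\}})/p(q)}{E|\epsilon-q|}.$$

The three theorems give the following picture.

| Error smoothness | Root-$n$ threshold for $\beta$ | Exponent $\gamma$ below the threshold |
|---|---|---|
| $1/2<r\le2$ | $d/(2r)$ | $(r+1)\beta/(2\beta+d)$ |
| $2<r<3$ | $d/4$ | $4\beta/(4\beta+d)$ if $\beta\ge\frac{d(3-r)}{4(r-1)}$, and $(r+1)\beta/(2\beta+d)$ otherwise |
| $r\ge3$ | $d/4$ | $4\beta/(4\beta+d)$ |

For example, with one covariate the threshold is $\beta=1/2$ for a Lipschitz error density, and $\beta=1/4$ when $p'$ is Lipschitz. Expansion (3.1) has the form found by Akritas and Van Keilegom (2001). By Theorem 2, the strict inequality in Theorem 3 leaves only the boundary case undecided.

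The upper bound extends to time series at a logarithmic cost. Suppose that $(X_i,Y_i)$ is strictly stationary and geometrically absolutely regular, with a marginal law in $\mathcal M$. Keep one pair in every $C'\log n$, with $C'$ large enough for the mixing rate. The retained pairs are within $o(1)$ in total variation of an independent sample (Berbee 1979). Theorem 1 then applies with $n$ replaced by $n/\log n$.

We do not determine the powers of the logarithm, and we do not treat $r\le1/2$ or adaptation to unknown $\beta$. Below the threshold, our upper bound requires (A5).

## 4 Proofs

### 4.1 Proof of Theorem 1

**Lemma 1.** With probability tending to one, uniformly over the model, $A$, $B$ and $\delta$ are $o(\eta)$ in the uniform norm. Under (A5), so is $\Delta$. Also $\|\delta\|_{(\beta)}\le C$ and, under (A5), $\|\Delta\|_{(\beta)}\le C$.

**Proof.** Each pilot cube contains of order $m=n^{2s/(2s+1)}/\ell^2$ observations. By (A1), Bernstein's inequality and a union bound, the Gram matrices in rescaled coordinates have eigenvalues bounded above and below. The approximation error of the polynomial fits is then $O(n^{-s/(2s+1)})$.

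Truncating the errors at $\ell^2$ changes no observation with probability tending to one, and changes their moments negligibly. Bernstein's inequality then bounds the stochastic error by $C(\ell/m)^{1/2}=o(\eta)$. The same argument applies to the density estimator. Passing to the nearest element of a class containing the truth at most doubles the error. The Hölder bounds follow because the pilot obeys the same constraints as the truth. ∎

From now on we condition on a pilot with these properties. Let $D_1$ be the largest of the errors $|\hat M_{jk}-M_{jk}|$ with $j+k=1$, and $D_2$ the largest with $j+k\ge2$. Since $|M_{jk}|\le\eta^{j+k}$, truncation does not increase these errors. Put $r_*=\min(r,3)$.

**Lemma 2.** For large $n$, the weights in (2.4) exist and are bounded uniformly in $t$. Further,
$$\hat F(t)-F(t)=\sum_lc_l(\hat G-G)(t_l)+p(t)\{(M_{10}-\hat M_{10})+t(M_{01}-\hat M_{01})\}+R(t), \tag{4.1}$$
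where $|R(t)|\le Ce^{-|t|/4}(\eta^{r_*+1}+\eta D_1+D_2)$.

**Proof.** For large $n$ we have $1+|t_l|\le2(1+|t|)$. The truncation therefore gives $\hat m_{jl}/\Lambda^j=l^j+O(1/c_0)$, uniformly in $t$. The Vandermonde matrix $(l^j)$ is invertible, so the first claim holds if $c_0$ is large. The equation with $j=0$ says that $\sum c_l=1$.

Put $u_l=l\Lambda+A+t_lB$, so that $G(t_l)=\int F(t+u_l)\,dQ$ and $|u_l|\le C\eta(1+|t|)$. Let $J=\underline{r_*}+1$, which is at most 3. By (A3), the derivatives $F^{(j)}$ with $1\le j\le J$ are $O(e^{-|t|})$, and
$$F(t+u_l)=\sum_{j=0}^J\frac{F^{(j)}(t)}{j!}u_l^j+O\big(|u_l|^{r_*+1}e^{-|t|/2}\big).$$
Integrate, multiply by $c_l$, sum over $l$, and use (2.4). This gives
$$\sum_lc_lG(t_l)-F(t)=\sum_{j=1}^J\frac{F^{(j)}(t)}{j!}\sum_lc_l(m_{jl}-\hat m_{jl})+O(\eta^{r_*+1}e^{-|t|/4}).$$
For $j=1$, the difference $m_{1l}-\hat m_{1l}$ equals the expression in braces in (4.1), plus $O\{\eta(1+|t|)D_1\}$. For $j\ge2$, the first moments enter $m_{jl}$ with a factor $\Lambda^{j-1}$. Hence $m_{jl}-\hat m_{jl}=O\{(1+|t|)^j(\eta D_1+D_2)\}$. ∎

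**Lemma 3.** For Method I, $D_1+D_2=O_P(n^{-1/2}+\rho)$.

**Proof.** The remainder in (2.6) is $O(\eta^4)=o(\rho)$. The linear terms are estimated with error $O_P(n^{-1/2})$. For the other terms, let $g$ be $\hat f^{-1}$ or $\hat f^{-2}$, so that $\|g\|_{(\beta)}\le C$.

*Bias.* Let $u,v,z$ denote components of $\Delta$, and write $\bar u=u-\Pi u$. We use three standard inequalities:
$$\|\bar u\|_\infty\le CN^{-s}\|u\|_{(\beta)},\qquad\|\bar u\|_\infty\le C\|u\|_\infty,\qquad\|uv\|_{(\beta)}\le C(\|u\|_\infty\|v\|_{(\beta)}+\|u\|_{(\beta)}\|v\|_\infty).$$
Each $\hat\Delta^{(m)}$ has mean $\Pi\Delta$, and the three are independent. We have $uv-\Pi u\,\Pi v=\bar uv+u\bar v-\bar u\bar v$. By orthogonality,
$$\int g\bar uv=\int\bar u\,(gv-\Pi(gv))=O(N^{-2s}).$$
The bias of a quadratic term is therefore $O(N^{-2s})$, which is $O(\rho)$ for $N\asymp n^2\rho^2$.

Similarly, $uvz-\Pi u\,\Pi v\,\Pi z$ is a signed sum of products of the types $\bar uvz$, $\bar u\bar vz$ and $\bar u\bar v\bar z$. Since $\|gvz\|_{(\beta)}\le C\eta$, orthogonality bounds the contribution of the first type by $C\eta N^{-2s}$. The other two types obey this bound directly. For $N\asymp n^{3/2}\rho$,
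$$\eta N^{-2s}/\rho\asymp\ell^2n^{-\kappa},\qquad\kappa=s\Big(1+\frac1{2s+1}-\frac2{4s+1}\Big)>0 .$$
So the bias of a cubic term is $o(\rho)$.

*Variance.* Let $\zeta_m$ be any component of $\hat\Delta^{(m)}-\Pi\Delta$. For a fixed function $g_0$, the integral $\int g_0\zeta_m$ is a centred average of the variables $(\Pi g_0)(X_i)$ or $(\Pi g_0)(X_i)T_{ia}$. Also $K(x,x)\le CN$. Hence
$$E\Big(\int g_0\zeta_m\Big)^2\le\frac Cn\int g_0^2,\qquad E\zeta_m(x)^2\le\frac{CN}n .$$
Apply the first bound conditionally on the other two parts of the sample, and then apply the second. For $j=1,2,3$ this yields
$$E\Big(\int g_0\zeta_1\cdots\zeta_j\Big)^2\le C\|g_0\|_\infty^2N^{j-1}n^{-j}.$$
Since $\|\Pi\Delta\|_\infty\le C\eta$, a quadratic term has variance $O(\eta^2/n+N/n^2)$. A cubic term has variance $O(\eta^4/n+\eta^2N/n^2+N^2/n^3)$, in which the middle quantity is the geometric mean of the other two. With our choices of $N$, both variances are $O(1/n+\rho^2)$. ∎

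**Lemma 4.** If $\|\tilde F-F\|\le c$, then $|q(\tilde F)-q|+|\omega(\tilde F)-\omega(F)|\le C\|\tilde F-F\|$.

**Proof.** The bound for $q(\tilde F)$ follows from (A4). The two integrals in (2.2) then change by $O(\|\tilde F-F\|)$. Their sum $E|\epsilon-q|$ is bounded below, because $p$ is bounded. ∎

**The Proof of Theorem 1.** The Dvoretzky–Kiefer–Wolfowitz inequality gives $\sup|\hat G-G|=O_P(n^{-1/2})$. Also
$$E\int|\hat G-G|\le Cn^{-1/2}\int\{G(1-G)\}^{1/2}\le Cn^{-1/2}.$$
The map $t\mapsto t_l$ has slope in $[1/2,3/2]$. The first term of (4.1) therefore has norm $O_P(n^{-1/2})$. By Lemmas 2 and 3,
$$\|\hat F-F\|=O_P(n^{-1/2}+\rho+\eta^{r_*+1}).$$
Since $\eta^4=o(\rho)$, this proves both stated bounds for $\hat F$. Lemma 4 transfers them to $\hat\omega$. ∎

### 4.2 Proof of Theorem 2

For each exponent in (1.1) we construct two experiments with uniform design. In each, $Y_i=\mu(X_i)+e_i$, where the $e_i$ are i.i.d. and $\mu$ may be random. We show that the two laws of the data are at total variation distance $o(1)$, and that the two error laws have well separated values of $\omega$. Le Cam's testing bound then gives the claim for $\omega$.

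The errors need not be standardized, since their mean and standard deviation can be absorbed into $\mu$ and $\sigma$ without changing $\omega$. All the densities below have Gaussian tails, and their standardized versions satisfy (A3) and (A4) when $L_0$ is large.

Let $\phi$ be the standard normal density. In this subsection $q$ denotes its $\alpha$-percentile. The random regression functions have the form
$$\mu(x)=b\sum_{z\in\mathbf Z^d}\zeta_z\,w(x/h-z),\qquad b=h^\beta/\ell. \tag{4.2}$$
Here the $\zeta_z$ are independent $N(0,1)$, and $w\ge0$ is smooth with support in $(-1,1)^d$. The bandwidth $h$ will be of the order of a negative power of $n$. With probability tending to one, the relevant $|\zeta_z|$ are at most $C\ell^{1/2}$, so that $\|\mu\|_{(\beta)}\le C\ell^{-1/2}$.

**(a) The exponent $1/2$.** Let $\chi$ be smooth with compact support in $(q,\infty)$, with $\int\chi=0$ and $\int y\chi(y)\,dy\ne0$. Take $\mu=0$ and the error densities $\phi\pm n^{-1/2}\ell^{-1}\chi$. The two experiments are at distance $o(1)$. They have the same $q$ and $S_-$, while their values of $S_+$ differ by order $n^{-1/2}\ell^{-1}$. Hence so do their values of $\omega$.

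**(b) The exponent $4\beta/(4\beta+d)$.** We adapt the argument used for the error variance. For a smooth positive density $p_0$ with mean zero, let $P_v$ be its convolution with $N(0,v)$. Write $F_v,p_v,q_v$ for the distribution function, density and $\alpha$-percentile of $P_v$. The heat equation gives
$$\frac{\partial q_v}{\partial v}=-\frac{p_v'(q_v)}{2p_v(q_v)},\qquad\frac{\partial S_-}{\partial v}=\frac{p_v(q_v)}2+\alpha\frac{\partial q_v}{\partial v}.$$
Since $S_+=S_--q_v$, it follows that
$$2(S_-+S_+)^2\,\frac{\partial\omega(F_v)}{\partial v}=\frac{p_v'(q_v)}{p_v(q_v)}\int_{-\infty}^{q_v}yp_v(y)\,dy-q_vp_v(q_v). \tag{4.3}$$
The right side vanishes for $p_0=\phi$. Take instead $p_0=\phi+\chi$, where $\chi$ is small, smooth and compactly supported. Require that $\chi(q)=0$ and $\chi'(q)\ne0$, and that $\chi$ and $y\chi$ integrate to zero on each side of $q$. The four integral conditions can be met by adding bumps away from $q$. At $v=0$, only $p_0'(q)$ has changed in (4.3), so the derivative is non-zero. By continuity it is non-zero at some $v>0$, which we fix.

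In (4.2), take $h=n^{-2/(4\beta+d)}$ and $\sum_zw^2(\cdot-z)=1$. Compare the experiment with $\mu=0$ and errors $P_{v+b^2}$ to the one with $\mu$ as in (4.2) and errors $P_v$. Their values of $\omega$ differ by at least $cb^2=c\rho/\ell^2$.

Given the design, the two responses arise by adding the same independent $p_0$-noise to centred normal vectors with covariances $(v+b^2)I$ and $vI+b^2\Sigma$. Here $\Sigma_{ii}=1$ and $|\Sigma_{ii'}|\le I_{\{|X_i-X_{i'}|_\infty\le2h\}}$. The eigenvalues $\lambda$ of $(vI+b^2\Sigma)/(v+b^2)$ exceed $1/2$ for large $n$. The Kullback–Leibler divergence is therefore at most
$$\frac12\sum(\lambda-1-\log\lambda)\le\frac12\sum(\lambda-1)^2\le Cb^4\sum_{i\ne i'}\Sigma_{ii'}^2 .$$
Its expectation over the design is $O(b^4n^2h^d)=O(\ell^{-4})$.

**(c) The exponent $(r+1)\beta/(2\beta+d)$.** In (4.2), take $\sum_zw(\cdot-z)=1$ and $h\asymp n^{-1/(2\beta+d)}$, with $1/h$ an integer. Put
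$$k=nh^d,\qquad\xi=\ell/b,\qquad a=\xi^{-r},$$
and note that $kb^2\to0$. Both experiments use the prior (4.2). Their error densities are
$$p_\pm=\phi\pm\chi,\qquad\chi(y)=a\,e_b(y)\sin\{\xi(y-q)\},\qquad e_b(y)=e^{-(y-q)^2/(2b^2)} .$$
We have $\int\chi=0$ and $|\chi|\le Ca\phi$, so these are densities for large $n$. Since $1/b\le\xi$, we also have $\|\chi\cdot\cosh\|_{(r)}\le C$.

**Lemma 5.** The values of $\omega$ for $p_+$ and $p_-$ differ by at least $c\,\xi^{-(r+1)}$.

**Proof.** Let $\bar\chi(t)=\int_{-\infty}^t\chi$. Two integrations by parts give
$$\bar\chi(q)=-(a/\xi)\{1+O(1/\ell)\}.$$
The function $e_b$ is monotone on each side of $q$, and $\int\chi=0$. The second mean value theorem therefore gives $|\bar\chi(t)|\le C(a/\xi)e_b(t)$. Hence $\int|\bar\chi|=o(a/\xi)$.

As $p_\pm=\phi+o(1)$ uniformly, their $\alpha$-percentiles are
$$q_\pm=q\pm\{1+o(1)\}\frac a{\xi\phi(q)} .$$
Up to $o(a/\xi)$, their values of $\omega$ are the values at $t=q_\pm$ of the function $E(t-e)_+/E|t-e|$, where $e\sim N(0,1)$. This function has a positive derivative at $q$. ∎

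Since $\xi^{-1}\asymp\ell^{-2}n^{-\beta/(2\beta+d)}$, the separation has the required order. It remains to show that the sign of $\chi$ cannot be detected.

**Lemma 6.** The two laws of the data are at total variation distance $o(1)$.

**Proof.** Divide $[0,1]^d$ into cells of side $h$. With probability tending to one, every cell contains at most $2k$ design points. We condition on such a design.

*Step 1: each cell is perturbed only rarely.* Put $g=\chi/\phi$ and $\nu=\int g^2\phi$. Then $|g|\le Ca$ and
$$k\nu\le Cka^2b\le Cb^{2r-1}.$$
Because $r>1/2$, there is $c_1>0$ such that $\vartheta=n^{-c_1}$ satisfies $k\nu+a\le\vartheta^4$ for large $n$. Fix an integer $J\ge2/c_1$.

Given $\mu$, the likelihood ratio of a cell $\mathcal C$ with respect to standard normal errors is
$$R^\pm_{\mathcal C}=\prod_{X_i\in\mathcal C}\{1\pm g(Y_i-\mu(X_i))\}.$$
Let $E_0$ denote expectation under normal errors. Use $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, and apply Bernstein's inequality. Under normal errors, $R^\pm_{\mathcal C}<1-\vartheta$ then has probability at most $\exp(-c\vartheta^{-2})$. Write
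$$R^\pm_{\mathcal C}=(1-\vartheta)+\vartheta V^\pm_{\mathcal C}.$$
Then $E_0V^\pm_{\mathcal C}=1$ and $E_0|V^\pm_{\mathcal C}|\le1+n^{-2}$. There are at most $n$ cells, so any product of the $V^\pm_{\mathcal C}$ over distinct cells has $E_0$-absolute mean at most 2.

Let $\mathcal D$ be a random set containing each cell independently with probability $\vartheta$. Multiplying out the likelihood shows that the density of the responses is the average, over $\mathcal D$, of the signed densities
$$m^\pm_{\mathcal D}(y)=E_\mu\Big[\prod_{\mathcal C\in\mathcal D}V^\pm_{\mathcal C}\ \prod_{i=1}^n\phi(y_i-\mu(X_i))\Big].$$
Each of these has $L^1$ norm at most 2.

Join two cells of $\mathcal D$ if their sup-distance is at most $3h$, and call the connected components clusters. The probability that some cluster has more than $J$ cells is at most $Cn\vartheta^J=o(1)$. It suffices to show that $\int|m^+_{\mathcal D}-m^-_{\mathcal D}|=o(1)$, uniformly over the remaining sets $\mathcal D$.

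*Step 2: each cluster has its own random shift.* For a cluster $\Gamma$, let $\mathcal Z_\Gamma$ be the set of $z$ such that $hz$ is a corner of one of its cells. Put
$$U_\Gamma(x)=\sum_{z\in\mathcal Z_\Gamma}w(x/h-z),\qquad\theta_\Gamma=\frac b{|\mathcal Z_\Gamma|}\sum_{z\in\mathcal Z_\Gamma}\zeta_z .$$
Then $0\le U_\Gamma\le1$ and $U_\Gamma=1$ on $\Gamma$. The supports of the $U_\Gamma$ are disjoint, and each contains at most $Ck$ design points. The $\theta_\Gamma$ are independent normal variables with variances $b^2/|\mathcal Z_\Gamma|\ge cb^2$. They are independent of $\mu^0=\mu-\sum_\Gamma\theta_\Gamma U_\Gamma$.

Condition on $\mu^0$. Each signed density then factors over the supports of the $U_\Gamma$, with a common normal factor for the other observations. We replace the factors one at a time. By Step 1, the total $L^1$ distance is at most twice the sum of the distances between corresponding factors. So it is enough to bound the distance for one cluster by $o(1/n)$.

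*Step 3: only odd terms differ, and they are small.* Let $\mathcal I=\{i:X_i\in\Gamma\}$, so that $|\mathcal I|\le2Jk$. Expanding the product gives
$$\prod_{\mathcal C\in\Gamma}V^\pm_{\mathcal C}=\vartheta^{-|\Gamma|}\sum_{S\subset\mathcal I}c_S(\pm1)^{|S|}\prod_{i\in S}g(Y_i-\mu(X_i)),\qquad0<c_S\le1, \tag{4.4}$$
where $c_S$ does not depend on the sign. Only sets of odd size contribute to the difference.

The products over different sets $S$ are orthogonal under $E_0$. The sets with $|S|>J$ therefore contribute, in $L^1$, at most
$$2\vartheta^{-J}\Big\{\sum_{m>J}(2Jk\nu)^m\Big\}^{1/2}\le C\vartheta^J\le Cn^{-2}.$$

Now let $|S|\le J$ be odd. Put $y_i'=y_i-\mu^0(X_i)$, and let $\pi$ be the density of $\theta_\Gamma$. Apart from its coefficient in (4.4), the contribution of $S$ to the signed density is
$$\int\pi(\theta)\prod_{i\notin S}\phi\{y'_i-\theta U_\Gamma(X_i)\}\prod_{i\in S}\big[a\,e_b(y_i'-\theta)\sin\{\xi(y_i'-\theta-q)\}\big]\,d\theta , \tag{4.5}$$
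where $i$ runs over the support of $U_\Gamma$. Without the sines, the integrand is a multiple of a normal density in $\theta$. Its precision is at most
$$\frac{|\mathcal Z_\Gamma|}{b^2}+Ck+\frac J{b^2}\le\frac C{b^2}.$$
All the sines contain $\theta$ with the same coefficient, because $U_\Gamma=1$ on $\Gamma$. Their product is thus an average of unimodular multiples of $e^{\mathrm im\xi\theta}$, where $m$ is odd and so non-zero.

By the formula for the normal characteristic function, the modulus of (4.5) is at most $\exp(-c\xi^2b^2)=\exp(-c\ell^2)$ times the same integral without the sines. Integrated over $y$, the latter equals $(a\int e_b)^{|S|}\le1$. There are at most $Cn^J$ such sets $S$, so together they contribute at most
$$C\vartheta^{-J}n^Je^{-c\ell^2}=o(1/n).\qquad∎$$

**The Proof of Theorem 2.** The construction corresponding to the smallest exponent in (1.1) proves the claim for $\omega$. Given an estimator $\tilde F$, replace it by 0 on $(-\infty,-\ell)$ and by 1 on $(\ell,\infty)$. If its uniform error was at most $t$, then by (A3) the modified estimator has $\|\cdot\|$-error at most $C(\ell t+1/n)$. By Lemma 4, the claim for $F$ follows from that for $\omega$, with a larger power of $\ell$. ∎

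### 4.3 Proof of Theorem 3

We condition on the pilot and on the design. Since $s>1/4$ and $s>1/(2r)$,
$$\eta^3+\eta^{r_*+1}+(n/\ell^2)^{-2s}=o(n^{-1/2}). \tag{4.6}$$
The matrix $H$ is a projection of rank $O(n/\ell^2)$. Put $v_i=nw_i/W$, with $v_i=0$ on the pilot sample. Then
$$W=n\{1+O(\ell^{-2})\},\qquad0\le v_i\le2,\qquad\frac1n\sum_{i=1}^n(v_i-1)^2=O(\ell^{-2}). \tag{4.7}$$

**Lemma 7.** For Method II, $D_2=o_P(n^{-1/2})$, and
$$M_{10}-\hat M_{10}=\frac1n\sum\epsilon_i+o_P(n^{-1/2}),\qquad M_{01}-\hat M_{01}=\frac1{2n}\sum(\epsilon_i^2-1)+o_P(n^{-1/2}).$$

**Proof.** The neglected terms in the expansion of $A^jB^k$ are $O(\eta^3)$. Regard $\delta_a$ as the vector of its values at the design points. The quadratic statistic in (2.7) has mean
$$\int\delta_a\delta_b\,dQ-W^{-1}\delta_a'(I-H)\delta_b .$$
Since $I-H$ is a projection annihilating piecewise polynomials, the last term is $O\{(n/\ell^2)^{-2s}\}$. The variance is at most
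$$CW^{-2}\Big(\sum_{i,i'}H_{ii'}^2+n\eta^2\Big)=o(1/n).$$
By (4.6), all the quadratic terms are estimated with error $o_P(n^{-1/2})$. This proves the claim for $D_2$.

By (2.5), the linear parts of $A$ and $B$ are $-\delta_1$ and $-\delta_2/2$. The vector $T_i-\delta(X_i)$ differs from $(\epsilon_i,\epsilon_i^2-1)$ by a centred vector with variance $O(\eta^2)$. Together with (4.7), this gives the two expansions before truncation. The truncation of these two moments is inactive with probability tending to one, because $M_{10}$, $M_{01}$ and $n^{-1/2}$ are all $o(\eta)$. ∎

**Lemma 8.** For each $l$, the function $t\mapsto(\hat G-G)(t_l)-(F_n-F)(t)$ has norm $o_P(n^{-1/2})$.

**Proof.** Multiplied by $\sqrt n$, the function is $n^{-1/2}$ times the centred sum of the independent bounded variables
$$v_iI_{\{\epsilon_i\le t_l+A(X_i)+t_lB(X_i)\}}-I_{\{\epsilon_i\le t\}} .$$
By (A3) and (4.7), their average variance is at most $C\min(\ell^{-2},e^{-|t|/4})$. Integrating its square root proves the claim for the $L^1$ norm.

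For the supremum, take a grid of mesh $1/n$ in $[-\ell^2,\ell^2]$. Evaluate the two indicators at equal or adjacent grid points; the average variance is still $O(\ell^{-2})$. By Bernstein's inequality, a deviation larger than $\ell^{-1/4}$ has probability at most $2\exp(-c\ell^{3/2})$, which allows a union bound over the grid. Both indicators are increasing in $t$ and have Lipschitz means, so the bound extends between grid points. Outside the interval, both indicators are constant with probability tending to one, and their means differ from those constants by $o(1/n)$. ∎

**The Proof of Theorem 3.** The weights $c_l$ are bounded and sum to one. Substituting Lemmas 7 and 8 in (4.1), and using (4.6), proves (3.1).

By Lemma 4, $q(\hat F)-q=O_P(n^{-1/2})$. By (3.1) and the asymptotic equicontinuity of the empirical process,
$$q(\hat F)-q=-(\hat F-F)(q)/p(q)+o_P(n^{-1/2}).$$
Expanding the two integrals in (2.2) gives $\hat\omega-\omega=\dot\omega(\hat F-F)+o_P(n^{-1/2})$, where
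$$\dot\omega(g)=\frac{(1-\omega)\int_{-\infty}^qg+\omega\int_q^\infty g-\{(1-\omega)\alpha+\omega(1-\alpha)\}\,g(q)/p(q)}{E|\epsilon-q|}.$$
The same expansion holds with $F_n$ in place of $\hat F$.

The linear functional $\dot\omega$ vanishes at $g=p$. It also vanishes at $g(t)=tp(t)$, because $(1-\omega)S_-=\omega S_+$. Hence (3.1) gives
$$\hat\omega-\omega=\dot\omega(F_n-F)+o_P(n^{-1/2})=\frac1n\sum_{i=1}^n\psi(\epsilon_i)+o_P(n^{-1/2}).$$
Both assertions about $\hat\omega$ follow. ∎
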